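# Necessary and Sufficient Conditions for Global $H_\infty$ Control of Periodic Kuramoto–Sivashinsky-Type Equations Using Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which actuator and sensor configurations admit an output feedback with finite $L^2$ gain, for all initial states and all disturbances, for periodic one-dimensional equations of Kuramoto–Sivashinsky type. The target is a constant state. It may also be a nondegenerate nonconstant steady state, provided the configuration includes a point actuator and a point sensor. We prove that such a feedback exists if and only if the linearization is stabilizable and detectable and the nonlinear equation is zero-state detectable. Thus any actuators that stabilize the linearization also suffice globally. Under these conditions, finite-dimensional consensus observers on any strongly connected sensor network, together with a finite-dimensional switching supervisor, give a finite gain and global exponential input-to-state stability for the full PDE. The supervisor raises the spatial mean until, by Galilean invariance, fixed devices act like distributed ones, and then lowers it again. For the Kuramoto–Sivashinsky equation, four suitably placed point actuators and four point sensors suffice at every value of the instability parameter. For an unstable zero state and a nonresonant parameter, the minimal number of actuators is exactly two. The global gain is shown to be finite and is not optimized.**

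## I. Introduction

Dissipative partial differential equations (PDEs) have finitely many unstable modes, which makes it natural to control them with finitely many devices. A standard test case is the Kuramoto–Sivashinsky equation (KSE)
$$U_t=-\vartheta U_{zzzz}-U_{zz}-UU_z$$
with period $2\pi$. Its zero state has about $2\vartheta^{-1/2}$ unstable modes.

Wu and Wang [1] proposed controlling such systems through distributed consensus observers (DCOs) on a sensor network (SN). Their sufficient condition is a bilinear matrix inequality. It gives disturbance attenuation for a truncated model, and stability of the PDE for small initial data when the spectral separation is large enough. Their example, however, steers a large initial profile of the KSE with two point actuators and four point sensors. This raises the question of when a few devices, at prescribed positions, can attenuate disturbances in the full nonlinear PDE without any smallness assumption.

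Earlier work follows two main lines. Global and semiglobal designs for the periodic KSE use a number of actuators that grows with the instability [2]–[5]. Designs based on the linearization can use few inputs, but their nonlinear conclusions are local or regional [6]–[9]. The recent rapid stabilization theorems [10], [11] are also local. On an interval, nonlinear boundary feedback has been studied under a restriction on the instability [12], or with measurements on whole subintervals [13]. We know of no earlier global result for the periodic KSE with a fixed number of point actuators and arbitrary $\vartheta$. Nor do we know of a characterization of the configurations that admit a finite global gain.

The contributions of this paper are as follows.

1. We give that characterization for constant targets, with arbitrary actuator and sensor shapes and with necessity over all causal controllers (Theorem 2). It extends to nondegenerate steady states when a point actuator and a point sensor are present.
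2. Whenever the problem is solvable, supervised DCOs solve it on any strongly connected SN. The supervisor preserves the small-signal performance of the linear design.
3. One point actuator and one point sensor, placed anywhere, steer any bounded set of states into any neighborhood of such a target (Theorem 1).
4. We verify the conditions for the KSE with four actuators and four sensors at every $\vartheta$, and for the exact configuration in [1].

The proof exploits the spatial mean, a mode that the two-mode model in [1] omits but that its actuators excite. When the mean equals $M$, the profile travels past the devices at speed $M$. For large $M$, their averaged action damps all unstable modes. The mean can be raised while the rest of the profile stays bounded, and lowered once that part has been damped.

Several ingredients are due to others. The uniform bound uses the moving comparison function of [14], [15]. Passing through a more controllable state is the idea of Coron's return method [16], and descent along steady states follows [17]. Large mean flows and moving actuators are used for stabilization in [18] and [19]. Supervisors that unite local and global controllers through norm estimators appear in [20], [21]. The linear design combines [22] with compensation of stable modes as in [23]. That four nodes determine the KSE goes back to [24].

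*Notations:* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $H=L^2(\mathbb T)$, with norm $\|\cdot\|$. The bracket $\langle\cdot,\cdot\rangle$ is the real inner product, extended bilinearly to distributions and complex functions. We write $\hat\varphi_k=\langle\varphi,e^{-ikz}\rangle/\sqrt{2\pi}$. The space $V=H^\nu(\mathbb T)$ has norm $\|\varphi\|_V^2=\sum_k(1+k^2)^\nu|\hat\varphi_k|^2$ and dual $V'$. The letter $c$ denotes positive constants that may change from line to line.

## II. Preliminaries and Problem Statement

### A. Description of the system and the SN

Consider
$$U_t=\mathcal AU+f(U)+Bu+w,\qquad f(U)=-UU_z,\qquad z\in\mathbb T, \tag{1}$$
where $\mathcal A=\sum_{j=1}^{\nu}a_j\partial_z^{2j}$ has real constant coefficients, $\nu\ge2$ and $(-1)^\nu a_\nu<0$. The input operator is $Bu=\sum_{j=1}^q u_jb_j$, and the sensors are described by $C\varphi=(\langle s_i,\varphi\rangle)_{i=1}^p$. The shapes $b_j,s_i\in V'$ are given. Point devices correspond to Dirac masses.

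Let $\bar U$ be a steady state of the unforced equation; it is necessarily smooth. With $x=U-\bar U$ and $\mathcal Lx=\mathcal Ax-(\bar Ux)_z$, the plant is
$$x_t=\mathcal Lx+f(x)+Bu+w,\qquad y=Cx+v. \tag{2}$$
The disturbance $d=(w,v)$ is locally square integrable, with $|d|^2=\|w\|_{V'}^2+|v|^2$.

A nonconstant $\bar U$ is *nondegenerate* if, on mean-zero functions, the only eigenvalue of $\mathcal L$ on the imaginary axis is $0$, and it is algebraically simple. Its eigenfunction is then $\bar U_z$.

*Assumption 1:* Either $\bar U$ is constant, or $\bar U$ is nondegenerate and the devices include a point actuator and a point sensor.

Node $i$ measures $y_i$. It receives data from node $j$ when the weight $\omega_{ij}\ge0$ is positive. Node 1 is connected to the controller.

*Assumption 2:* The directed graph of the SN is strongly connected.

### B. Modal decomposition and basic estimates

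Write $\mathcal Ae^{ikz}=\lambda_ke^{ikz}$. The set $\mathcal K=\{k:\lambda_k\ge0\}$ is finite and symmetric, and it contains $0$. Let $E$ be the space of real trigonometric polynomials with frequencies in $\mathcal K$, and let $P$ be the Fourier projection onto $E$.

There are $\alpha,c_A>0$ such that
$$\begin{gathered}\langle\mathcal A\varphi,\varphi\rangle\le-\alpha\|\varphi\|_V^2+c_A\|\varphi\|^2,\qquad \langle f(\varphi),\varphi\rangle=0,\\ \|f(\varphi)-f(\psi)\|_{V'}\le c(\|\varphi\|+\|\psi\|)\|\varphi-\psi\|.\end{gathered}\tag{3}$$
The last bound uses $V\subset W^{1,\infty}$. Since $H$ is dense in $V'$, every $s\in V'$ satisfies
$$|\langle s,\varphi\rangle|\le\epsilon\|\varphi\|_V+c_\epsilon\|\varphi\|\qquad\text{for all }\epsilon>0. \tag{4}$$

Solutions are taken in $C([0,T];H)\cap L^2(0,T;V)$, with time derivative in $L^2(0,T;V')$. They satisfy
$$\tfrac{d}{dt}\|x\|^2+\alpha\|x\|_V^2\le c\left(\|x\|^2+|u|^2+\|w\|_{V'}^2\right). \tag{5}$$

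Between switching times, every feedback used below is finite-dimensional and affine. By (3) and (4), the standard Galerkin and Gronwall arguments give unique solutions without blow-up. On finite time intervals these solutions depend on the initial state and on $d$ in a Lipschitz way, uniformly on bounded sets.

### C. Problem statement

A *controller* is any causal map $y\mapsto u$ between locally square integrable signals for which the closed loop has a global solution for all data. It solves the *global $H_\infty$ problem* if there are finite $\gamma,\beta$ such that every closed-loop solution satisfies
$$\int_0^{t_f}\left(\|x\|^2+|u|^2\right)dt\le\gamma^2\int_0^{t_f}|d|^2dt+\beta\|x(0)\|^2\qquad\text{for all }t_f\ge0. \tag{6}$$
Neither $x(0)\in H$ nor $d$ is restricted in size.

Solvability will be expressed through three conditions.

- **(C1)** No eigenfunction $\psi$ of $\mathcal L^*$ with eigenvalue in $\operatorname{Re}\lambda\ge0$ has $\langle b_j,\psi\rangle=0$ for all $j$.
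- **(C2)** No eigenfunction $\varphi$ of $\mathcal L$ with eigenvalue in $\operatorname{Re}\lambda\ge0$ has $C\varphi=0$.
- **(C3)** Every solution of (2) on $[0,\infty)$ with $u=0$, $w=0$ and $Cx=0$ tends to zero in $H$.

The first two are the Hautus tests for the linearization. The third is zero-state detectability, and it does not involve the actuators.

## III. Finite-Dimensional DCOs-Based Global $H_\infty$ Control Design

### A. The linear design

*Lemma 1:* Let $\mathbf V$ be $V\times\mathbb R^n$ or the mean-zero subspace of $V$. Let $\mathbf A:\mathbf V\to\mathbf V'$ be bounded, with $\langle\mathbf AX,X\rangle\le-\alpha'\|X\|_{\mathbf V}^2+c'\|X\|^2$ for some $\alpha'>0$. Suppose that all its eigenvalues have negative real part. Then there are $c,\sigma_0,\delta_0>0$ such that
$$\|X(t)\|^2\le c\Big[e^{-\sigma_0(t-t_0)}\|X(t_0)\|^2+\int_{t_0}^te^{-\sigma_0(t-\tau)}\|g\|_{\mathbf V'}^2d\tau\Big] \tag{7}$$
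whenever $\dot X=\mathbf AX+g+\tilde g$ and $\|\tilde g\|_{\mathbf V'}\le\delta_0\|X\|$. An additional term of order $\|X\|^2$ in $\tilde g$ is allowed as long as the bracket stays sufficiently small.

*Proof:* The operator $\mathbf A$ generates an analytic semigroup and has compact resolvent. The semigroup is therefore exponentially stable.

First let $\tilde g=0$. The solution of $\dot X_1=(\mathbf A-c')X_1+g$ with $X_1(t_0)=X(t_0)$ satisfies (7) by the energy estimate. The difference $X-X_1$ is the response of the semigroup to the input $c'X_1$, so (7) holds for $X$ with a smaller rate. Gronwall's inequality absorbs $\tilde g$ when $\delta_0$ is small. After $\delta_0$ is halved, a continuity argument absorbs the quadratic term. □

We use DCOs with the structure introduced in [1]:
$$\dot\xi_i=A_s\xi_i+B_su+L_i(y_i-C_{s,i}\xi_i)+G_i\sum_j\omega_{ij}(\xi_j-\xi_i),\qquad u=K\xi_1. \tag{8}$$
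Call (8) a *stabilizing design* if two properties hold. The observers form an exponentially stable system with inputs $(y,u)$, and the loop with the linearized plant is exponentially stable.

*Lemma 2:* Under (C1), (C2) and Assumption 2, a stabilizing design exists.

*Proof:* Let $\Pi$ be the finite-rank spectral projection of $\mathcal L$ for $\operatorname{Re}\lambda\ge0$, and let $(A_0,B_0,C_0)$ be the corresponding part of the linearized plant. By (C1) and (C2), it is controllable and observable. Choose $K_0$ so that $A_0+B_0K_0$ is Hurwitz.

By [22, Theorem 6], observability and strong connectivity provide gains $L_i^0,G_i^0$ for which the system
$$\dot e_i=(A_0-L_i^0C_{0,i})e_i+G_i^0\sum_j\omega_{ij}(e_j-e_i)$$
is exponentially stable.

The remaining transfer matrix $\Gamma(\lambda)=C(\lambda-\mathcal L)^{-1}(I-\Pi)B$ is holomorphic on the closed right half-plane. For large $|\lambda|$ in that half-plane, the resolvent is uniformly bounded from $V'$ to $V$, and it is $O(|\lambda|^{-1/2})$ from $H$ to $V$. Hence $\Gamma$ vanishes at infinity. Polynomial approximation in $(\lambda-1)/(\lambda+1)$ then gives real matrices $(A_1,B_1,C_1)$, with $A_1$ Hurwitz, whose transfer matrix $\Gamma_1$ is uniformly as close to $\Gamma$ as desired.

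Take $A_s=\operatorname{diag}(A_0,A_1)$, $B_s=\operatorname{col}(B_0,B_1)$ and $C_s=[C_0\ C_1]$. Extend $K_0,L_i^0,G_i^0$ by zero. The observer matrix is block triangular and Hurwitz.

Consider a closed-loop eigenvector with $\operatorname{Re}\lambda\ge0$. The errors between $\Pi x$ and the first blocks of the $\xi_i$ obey the stable error system, driven by $(\Gamma-\Gamma_1)(\lambda)u$. Also,
$$\lambda\Pi x=(A_0+B_0K_0)\Pi x-B_0K_0e_1,\qquad u=K_0(\Pi x-e_1).$$
Thus $u=\mathcal T(\lambda)(\Gamma-\Gamma_1)(\lambda)u$, where the stable transfer matrix $\mathcal T$ does not depend on $\Gamma_1$. If $\|\mathcal T\|_\infty\|\Gamma-\Gamma_1\|_\infty<1$, then $u=0$, and the whole eigenvector vanishes. □

### B. Bounds that are uniform in the mean

The nonlinear part of the design uses one real linear combination $b$ of the actuators and one combination $s$ of the sensors, such that
$$\hat b_k\ne0,\quad \hat s_k\ne0\quad(k\in\mathcal K),\qquad\langle b,1\rangle=2\pi,\qquad\langle s,1\rangle=1. \tag{9}$$

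A point actuator, multiplied by $2\pi$, and a point sensor satisfy (9). We use these when $\bar U$ is nonconstant. When $\bar U$ is constant, the exponentials are eigenfunctions of $\mathcal L$ and $\mathcal L^*$. Conditions (C1) and (C2) then show that each $k\in\mathcal K$ excludes only a proper subspace of combinations, so (9) can again be met.

Applying a scalar input $u_*$ means using the corresponding combination of inputs, so that $Bu=u_*b$. The combined measurement is $y_*=\langle s,x\rangle+v_*$. Throughout, $m(t)$ denotes the mean of $U$, and $W=U-m$.

*Lemma 3:* Suppose that $U_t=\mathcal AU+f(U)+F$. There is an absolutely continuous function $\Phi\ge0$ such that
$$\big|\sqrt\Phi-\|W\|\big|\le c,\qquad\dot\Phi\le-\alpha\|W\|_V^2+c\left(1+\|F\|_{V'}^2\right), \tag{10}$$
where $c$ depends only on $\mathcal A$.

*Proof:* We follow [14], [15]. Let $\chi\ge0$ be smooth, with integral one and support in an arc of length $\ell$. Let $\phi$ be the mean-zero periodic function with $\phi'=2c_A(1-2\pi\chi)$. A subscript $\theta$ denotes the translation $z\mapsto z-\theta$. Set
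$$\dot\theta=m+\tfrac12\langle\chi_\theta,W\rangle,\qquad\Phi=\|W-\phi_\theta\|^2.$$

We have $W_t+mW_z=\mathcal AW+f(W)+F^\circ$, where $F^\circ$ is the mean-zero part of $F$. The terms containing $m$ cancel in $\dot\Phi$, and
$$\tfrac12\dot\Phi=\langle\mathcal AW+F^\circ,W-\phi_\theta\rangle-c_A\|W\|^2+2\pi c_A\big(\langle\chi_\theta,W^2\rangle-\langle\chi_\theta,W\rangle^2\big).$$
The variance in parentheses is at most $\ell\|W_z\|^2$. Choose $2\pi c_A\ell\le\alpha/4$, and apply (3) and Young's inequality. □

A weak proportional feedback also bounds the mean.

*Lemma 4:* Under (9), there are $\mu,\sigma_1,c>0$ such that every solution of $U_t=\mathcal AU+f(U)-\mu\langle s,U\rangle b+F$ satisfies
$$\|U(t)\|^2\le c\Big[e^{-\sigma_1(t-t_0)}\|U(t_0)\|^2+1+\int_{t_0}^te^{-\sigma_1(t-\tau)}\|F\|_{V'}^2d\tau\Big]. \tag{11}$$

*Proof:* The mean obeys $\dot m=-\mu m-\mu\langle s,W\rangle+\langle F,1\rangle/2\pi$. Together with (10), this gives
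$$\begin{aligned}\tfrac{d}{dt}m^2&\le-\mu m^2+c\mu\|W\|_V^2+c\mu^{-1}\|F\|_{V'}^2,\\ \dot\Phi&\le-\alpha\|W\|_V^2+c\mu^2\left(m^2+\|W\|_V^2\right)+c\left(1+\|F\|_{V'}^2\right).\end{aligned}$$
For small $\mu$, the sum is at most $-\frac\mu2m^2-\frac\alpha2\|W\|_V^2+c_\mu(1+\|F\|_{V'}^2)$. Apply Gronwall's inequality to $m^2+\Phi$. □

### C. Transfer to the target with one input and one output

Define $b^\sharp,s^\sharp\in E$ by $\overline{\hat b_k}\,\hat b^\sharp_k=\overline{\hat s_k}\,\hat s^\sharp_k=1$ for $k\in\mathcal K$. Consider the following compensator with state $\zeta\in E$:
$$\zeta_t+M\zeta_z=\kappa_2\big[(\langle s,U\rangle-M)s^\sharp-\zeta\big],\qquad u_*=-\kappa_1\langle b^\sharp,\zeta\rangle,\qquad\zeta(0)=0. \tag{12}$$
It is implemented with $y_*+\langle s,\bar U\rangle$ in place of $\langle s,U\rangle$.

*Lemma 5:* Assume (9) and $d=0$. For every $R_1>0$ there are $\kappa_1,\kappa_2,M_0$ with the following property. For each $M\ge M_0$, the compensator (12) makes $\|U(t)-M\|$ tend to zero, uniformly over $\|U(0)-M\|\le R_1$.

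*Proof:* For $\varphi\in V$ and $\psi\in E$, put
$$Q_b(\varphi,\psi)=\langle b,\varphi\rangle\langle b^\sharp,\psi\rangle-\langle\varphi,\psi\rangle=\sum_{l\in\mathcal K}\sum_{k\ne l}\overline{\hat b_k}\,\hat b_l^\sharp\,\hat\varphi_k\overline{\hat\psi_l}, \tag{13}$$
and define $Q_s$ in the same way. These forms have no diagonal terms.

Let $Z=U-M$ and $e=\zeta-PZ$, and set
$$\mathcal E=\tfrac12\left(\|Z\|^2+\|e\|^2\right),\qquad\mathcal S=\|Z\|_V^2+\|e\|^2.$$
Then $\mathcal E(0)\le R_1^2$, and
$$Z_t+MZ_z=\mathcal AZ+f(Z)-\kappa_1\langle b^\sharp,\zeta\rangle b.$$
The transport terms do not contribute to $\dot{\mathcal E}$. Using $\langle e-Z,\zeta\rangle=\|e\|^2-\|PZ\|^2$, we obtain
$$\dot{\mathcal E}=\langle\mathcal AZ,Z\rangle-\kappa_1\|PZ\|^2-(\kappa_2-\kappa_1)\|e\|^2-\langle\mathcal AZ+f(Z),e\rangle+Q,$$
where $Q=\kappa_2Q_s(Z,e)+\kappa_1Q_b(e-Z,\zeta)$.

Take $\kappa_1=1+\max_k\lambda_k$. The first two terms are then at most $-4a\|Z\|_V^2$ for some $a>0$. We work in the region $\mathcal E\le4R_1^2$. Since $E$ is finite-dimensional, in this region
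$$|\langle\mathcal AZ+f(Z),e\rangle|\le c(1+R_1)\|Z\|\|e\|.$$
Hence we can fix $\kappa_2$, independently of $M$, so that $\dot{\mathcal E}\le-3a\mathcal S+Q$.

Let $Q_J$ be the part of $Q$ with $|k|\le J$ in (13). The Fourier tails of $b$ and $s$ tend to zero in $V'$. We can therefore fix $J\ge\max\mathcal K$ with $|Q-Q_J|\le a\mathcal S$.

Form $\tilde Q$ from $Q_J$ by dividing each $(k,l)$ term by $i(k-l)$. This finite sum is real, and $|\tilde Q|\le c\mathcal E$. For $\varphi\in\{Z,e,\zeta\}$ and $|k|\le J$, the equations give
$$\big|\tfrac{d}{dt}\hat\varphi_k+ikM\hat\varphi_k\big|\le c\sqrt{\mathcal S},$$
with $c$ independent of $M$. It follows that $|\frac{d}{dt}\tilde Q+MQ_J|\le c\mathcal S$.

For all large $M$, the functional $\mathcal F=\mathcal E+\tilde Q/M$ therefore satisfies
$$\tfrac12\mathcal E\le\mathcal F\le\tfrac32\mathcal E,\qquad\dot{\mathcal F}\le-a\mathcal S\le-a\mathcal F.$$
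Consequently $\mathcal E(t)\le3R_1^2e^{-at}$, and the solution never leaves the region. □

A *program* is a finite list of stages with fixed durations. Each stage runs a finite-dimensional affine compensator from $y_*$ to $u_*$, started at zero. Its output is a linear function of its state plus a bounded function of the elapsed time.

*Theorem 1:* Assume (9). Let $\bar U$ be constant, or let it be nondegenerate with $\hat b_k\ne0$ for all $k$. For all $R,\rho>0$ there is a program, of some duration $T$, such that for $d=0$
$$\|x(0)\|\le R\quad\Longrightarrow\quad\|x(T)\|\le\rho.$$
In particular, one point actuator and one point sensor at arbitrary positions suffice.

*Proof:* *Raising the mean.* Apply $u_*=1$ for a time $M$. Then $m(M)=m(0)+M$, while (10) bounds $\|W\|$ uniformly in time. Thus $\|U(M)-M\|\le R_1$, where $R_1$ depends on $R$ but not on $M$.

*Damping.* Choose $M\ge M_0(R_1)$ and run (12). After a fixed time, all the solutions under consideration are as close to the constant $M$ as we wish.

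*Lowering the mean.* Nonconstant targets are treated in Appendix B, so let $\bar U$ be constant. By the symmetry $U(z)\mapsto-U(-z)$, we may assume $\bar U\ge0$. Fix a constant $r_0>\bar U$ with $\|r_0-\bar U\|\le\rho/2$, and take $M>r_0$.

The linearization at a constant $r>0$ has the eigenvalues $\lambda_k-ikr$, which are pairwise distinct. By (9), the single pair $(b,s)$ satisfies (C1) and (C2) there. Lemma 2, with one node, provides a stabilizing compensator.

Drive this compensator by $\langle s,U\rangle-r'$, where $r'$ is near $r$. The equation for $Z=U-r'$ differs from the stable linear loop by $-(r'-r)Z_z+f(Z)$. By Lemma 1, a ball around $r'$ is uniformly attracted to $r'$, and its radius is independent of $r'$ near $r$. Since $[r_0,M]$ is compact, one radius $\delta_1$ works for all set points in that interval, each with a suitable compensator.

Move the set point from $M$ to $r_0$ in finitely many steps of $H$-norm at most $\delta_1/2$. Run the damping stage, and each later stage, long enough to guarantee an error of at most $\min(\delta_1,\rho)/2$. □

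### D. The supervised controller and the main result

Each node runs one scalar filter in addition to (8):
$$\dot\eta_i=-\eta_i+\sum_j\omega_{ij}(\eta_j-\eta_i)+y_i^2+\mathbf 1_{\{i=1\}}y_*^2. \tag{14}$$
The supervisor starts in the first of three modes and cycles through them.

1. *Regulate.* Start (8) and (14) from zero and apply $u=K\xi_1$. Leave this mode when $|K\xi_1|^2+\eta_1$ reaches a threshold $\varepsilon$.
2. *Wait.* Apply $u_*=-\mu y_*$ for a time $T_w$.
3. *Transfer.* Run a fixed program from Theorem 1, whose state is denoted by $\zeta$.

States that are not in use are set to zero. Each cycle lasts at least $T_w+T$, so switching times cannot accumulate.

*Theorem 2:* Under Assumptions 1 and 2, the following statements are equivalent.

- (a) Some controller solves the global $H_\infty$ problem.
- (b) Conditions (C1)–(C3) hold.
- (c) A supervised DCOs-based controller solves the global $H_\infty$ problem, and for some $c,\sigma>0$ all closed-loop solutions satisfy
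$$\|x(t)\|^2+|\xi(t)|^2+|\zeta(t)|^2+|\eta(t)|\le c\Big[e^{-\sigma t}\|x(0)\|^2+\int_0^te^{-\sigma(t-\tau)}|d|^2d\tau\Big]. \tag{15}$$

When (b) holds, any stabilizing design (8) can be used in (c). Suppose that this design has gain $\gamma_{\rm lin}$ from $d$ to $(x,u)$ on the linearized plant. Then, for every $\gamma>\gamma_{\rm lin}$, inequality (6) holds with that $\gamma$ for $x(0)=0$ and all disturbances of sufficiently small energy.

*Proof:* See Appendix A. □

*Remark 1:* No single node needs to be able to observe the plant. As in [1], the input is broadcast to the nodes, and here a restart signal is broadcast too. If node 1 has a point sensor, one can take $y_*=y_1$. In general, the scalar $y_*$ is summed along a spanning tree directed to node 1.

*Remark 2:* Condition (C3) does not follow from (C2). Let $\bar U=0$, and suppose that there is a nonconstant steady state. It is not a trigonometric polynomial, because its highest harmonic would be doubled by $f$. Hence there are smooth sensors that annihilate it and are jointly injective on $E$. They satisfy (C2) and violate (C3).

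## IV. Application to KSE System

Let $\mathcal A=-\vartheta\partial_z^4-\partial_z^2$, so that $\lambda_k=k^2-\vartheta k^4$.

*Corollary 1:* Let $\vartheta>0$, and let $\bar U$ be constant or nondegenerate.

(i) There is $\ell>0$ such that any four distinct point actuators in an arc of length $\ell$ satisfy (C1). Any four distinct point sensors in an arc of length $\ell$ satisfy (C2) and (C3). With these devices, Theorem 2(c) holds on every strongly connected SN.

(ii) Let $\bar U=0$ and $\vartheta<1$, and suppose that $\vartheta(k^2+l^2)\ne1$ for all integers $k>l\ge0$. Then the four actuators can be replaced by two, at any points $z_1,z_2$ with $\sin k(z_1-z_2)\ne0$ for $1\le k\le\vartheta^{-1/2}$. No single actuator of any shape suffices.

*Proof:* (i) Only finitely many eigenvalues enter (C1) and (C2), and their eigenfunctions solve fourth-order linear ODEs. Suppose that one of these conditions fails on a sequence of shrinking arcs. Normalize the eigenfunctions and apply Rolle's theorem to their real and imaginary parts. A subsequence converges to a nonzero eigenfunction with a zero of order four, which is impossible.

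For (C3), we give a compactness proof of the four-node property (compare [24]) that covers arbitrary means. Suppose that (C3) fails on arcs shrinking to $z_0$.

By Lemma 3 and parabolic smoothing in the frame moving with the mean, the mean-zero part of any unforced solution is eventually bounded in each $H^j$. These bounds do not depend on the solution. If $Cx=0$, the mean is bounded too, because $U=\bar U$ at a sensor. Limits of time translates thus give nonzero solutions $x^n$ on $\mathbb T\times\mathbb R$ that vanish at the sensors and are uniformly bounded in each $H^j$.

Put $N_n=\sup_t\|x^n(t)\|$, and shift time so that $\|x^n(0)\|\ge N_n/2$. The functions $Z^n=x^n/N_n$ solve $Z^n_t=\mathcal LZ^n-x^nZ^n_z$, so they are bounded together with all their derivatives. Along a subsequence, $N_n\to N\ge0$ and $Z^n$ converges to a nonzero bounded solution of
$$Z_t=\mathcal LZ+Nf(Z),\qquad t\in\mathbb R.$$
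Rolle's theorem gives $\partial_z^jZ(z_0,t)=0$ for $j\le3$ and all $t$. Differentiating the equation in $z$ extends this to all $j$ by induction.

The function $Z(\cdot,t)$ is real analytic. If $N>0$, this holds because $\bar U$ and $\bar U+NZ$ solve the KSE, whose solutions are analytic in space at positive times [25]. If $N=0$, boundedness on $\mathbb R$ removes the stable spectral component. Then $Z$ is a finite combination of generalized eigenfunctions of $\mathcal L$, which are analytic. In both cases $Z=0$, a contradiction.

(ii) The nonresonance condition gives $\lambda_k\ne\lambda_l$ for $k>l\ge0$. The eigenspaces are therefore the constants and the planes spanned by $\cos kz$ and $\sin kz$. For two point actuators, (C1) is exactly the stated condition. A single actuator annihilates a nonzero element of the unstable plane with $k=1$, so Theorem 2 excludes it. □

The example in [1] has $\vartheta=0.4$ and $\bar U=0$. Its actuators are at $-0.2\pi$ and $0.4\pi$, and its sensors are at $-0.6\pi$, $-0.3\pi$, $0.2\pi$ and $0.5\pi$. The edges of its graph are $(1,2)$, $(1,4)$, $(2,1)$, $(3,1)$ and $(4,3)$.

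*Corollary 2:* Theorem 2(c) holds for this configuration on all of $L^2(\mathbb T)$, including the mean and the cosine modes.

*Proof:* The graph is strongly connected, and $\mathcal K=\{0,\pm1\}$. Conditions (C1) and (C2) follow from $\sin0.6\pi\ne0$ and $\sin0.3\pi\ne0$.

To check (C3), shift the origin so that the sensors are at $\pm0.25\pi$ and $\pm0.55\pi$. Let $\Sigma$ be the orthogonal projection onto the functions that are constant on each of the four arcs between sensors. It preserves parity, and
$$\frac{\|\Sigma\sin\|^2}{\pi}=\frac{2(\cos0.25\pi-\cos0.55\pi)^2}{0.3\pi^2}>0.503,$$
$$\frac{\|\Sigma\cos\|^2}{\pi}\ge\frac4{\pi^2}+\frac{4\sin^20.55\pi}{0.9\pi^2}>0.8.$$

Let $U$ vanish at the sensors. Put $g=U_z$, and let $g_1$ be the first harmonic of $g$. Since $\Sigma g=0$,
$$\|g_1\|^2=\langle g,g_1-\Sigma g_1\rangle\le\sqrt{0.497}\,\|g\|\|g_1\|.$$
Hence $\|g_z\|^2\ge4\|g\|^2-3\|g_1\|^2\ge2.509\|g\|^2$. An unforced solution with zero output therefore satisfies
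$$\tfrac12\tfrac{d}{dt}\|U\|^2=\|g\|^2-0.4\|g_z\|^2\le-0.003\|U_z\|^2.$$
It decays by Poincaré's inequality, since it vanishes at a point. □

## V. Conclusions

For the periodic equations (1) and the targets in Assumption 1, the global $H_\infty$ problem is solvable exactly when the two linear Hautus tests and zero-state detectability hold. Passing from the local problem to the global one thus adds one requirement on the sensors and none on the actuators. Finite-dimensional DCOs with a supervisor solve every solvable case on a strongly connected network.

The controller order and the global gain depend on the equation and on the devices, and we have not estimated them. The proof relies on periodicity and Galilean invariance.

## Appendix A

*Proof of Theorem 2:* The implication (c)⇒(a) is immediate.

**(a)⇒(b).** Inequality (6) with zero data shows that the controller maps $y=0$ to $u=0$. Every unforced solution is therefore a closed-loop solution for $w=0$ and $v=-Cx$, and so
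$$\int_0^{t_f}\|x\|^2dt\le\gamma^2\int_0^{t_f}|Cx|^2dt+\beta\|x(0)\|^2. \tag{A1}$$
If $Cx=0$, then $\|x\|^2$ is integrable, and (5) gives $x(t)\to0$. This proves (C3).

Apply (A1) to the initial state $\epsilon\varphi_0$, divide by $\epsilon^2$, and let $\epsilon\to0$. This shows that (A1) also holds for the linearized equation. If $\varphi$ violated (C2), adding the inequalities for its real and imaginary parts would give $t_f\|\varphi\|^2\le\beta\|\varphi\|^2$ for all $t_f$. This proves (C2).

Suppose that $\psi$ violates (C1), with eigenvalue $\lambda$, and take $d=0$. Then
$$\tfrac{d}{dt}\big(e^{-\lambda t}\langle x,\psi\rangle\big)=e^{-\lambda t}\langle f(x),\psi\rangle.$$
By (5) and (6), $x(t)\to0$. Hence
$$|\langle x(0),\psi\rangle|\le c\int_0^\infty\|x\|^2dt\le c\beta\|x(0)\|^2.$$
This fails for small multiples of any state not annihilated by $\psi$, which proves (C1).

**(b)⇒(c).** Fix a stabilizing design, and let $\sigma_0$ be its rate in Lemma 1. Choose $\sigma>0$ with $2\sigma\le\min(\sigma_0,\sigma_1,1)$ and with $\sigma$ below the decay rate of the observers. Put
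$$\mathcal D(\tau,t)=\int_\tau^te^{-\sigma(t-t')}|d|^2dt',\qquad D(t)=e^{-\sigma t}\|x(0)\|^2+\mathcal D(0,t),\qquad\Theta=1+D.$$
Then
$$D(t)=e^{-\sigma(t-\tau)}D(\tau)+\mathcal D(\tau,t)\qquad(\tau\le t). \tag{A2}$$
Let the $n$th cycle start at $t_n$, and let its program start at $p_n$. We set $p_n=\infty$ if regulation never ends.

*Step 1: Estimates independent of the program.* Let $\varepsilon\le1$. The filters (14) are nonnegative, and $\dot\eta_1\ge-c\eta_1+y_*^2$. During regulation, $|u|^2\le\varepsilon$ and $\eta_1\le\varepsilon$. So the integral of $y_*^2$ over any regulation interval of length at most one is at most $c\varepsilon$.

On $[t_n,p_n]$ the plant has the form in Lemma 4, with
$$F=w+\mu(\langle s,\bar U\rangle-v_*)b+(Bu+\mu y_*b).$$
The last term vanishes in the wait mode. During regulation its energy on unit intervals is uniformly bounded. Thus there is $c_0\ge1$, independent of $\varepsilon$, $T_w$ and the program, such that
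$$\|x(t)\|^2\le c_0\big[e^{-2\sigma(t-t_n)}\|x(t_n)\|^2+1+\mathcal D(t_n,t)\big],\qquad t_n\le t\le p_n. \tag{A3}$$
Set $R=2\sqrt{c_0}$.

By strong connectivity, every entry of the transition matrix of (14) has a positive lower bound for elapsed times in $[1,2]$. Suppose that regulation continues until $\tau+1$. Then $\eta_1\le\varepsilon$ bounds the integral of $|y|^2$ by $c\varepsilon$ on each subinterval of $[t_n,\tau]$ of length at most one. The observers and the filters are stable and start from zero, so
$$|\xi(\tau)|^2+|\eta(\tau)|\le c\varepsilon. \tag{A4}$$

Next put $\mathcal N=\|x\|^2+|\xi|^2+|\eta|$. There are $\rho_1>0$ and $c_1\ge1$ such that, on any regulation interval $[\tau,t]$,
$$\mathcal N(t)+|K\xi_1(t)|^2\le c_1\big[e^{-\sigma(t-\tau)}\mathcal N(\tau)+\mathcal D(\tau,t)\big], \tag{A5}$$
provided that $\mathcal N(\tau)\le\rho_1^2$ and $\mathcal D(\tau,\cdot)\le\rho_1^2$ on that interval. For $(x,\xi)$ this is Lemma 1. For $\eta$, integrate (5) with the weight $e^{-(t-t')}$ to bound the weighted integral of $|y|^2$, and then use (14).

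*Step 2: Small outputs force a small state.* There are $T_a,\varepsilon_a>0$ with the following property. Suppose that, on an interval of length $T_a$,
$$\|x\|\le R,\qquad\int\left(|Cx|^2+\|Bu+w\|_{V'}^2\right)dt\le\varepsilon_a. \tag{A6}$$
Then $\|x\|\le\rho_1/2$ at some time in the interval.

Otherwise, there would be solutions on $[0,n]$ with $\rho_1/2<\|x\|\le R$ and with the integral at most $1/n$. By (5) and (2), they are bounded in $L^2(V)\cap H^1(V')$ on each finite interval. The Aubin–Lions lemma gives a subsequence that converges strongly in $L^2_{\rm loc}(H)$ and weakly in $L^2_{\rm loc}(V)$. By (3), its limit is an unforced solution with $Cx=0$ and $\|x\|\ge\rho_1/2$. This contradicts (C3).

*Step 3: Choice of the parameters.* Fix $\varepsilon\le1$ so small that $c\varepsilon\le\rho_1^2/2$ and $c(T_a+1)\varepsilon\le\varepsilon_a/2$. Here $c$ is large enough to dominate the constants in Step 1 and the norm of $B$ as they enter (A4) and (A6).

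Choose $\rho\le\rho_1$ with $c_1\rho^2\le\varepsilon/4$. Take the program of Theorem 1 for the radii $R$ and $\rho/2$. By (4), (5) and Gronwall's inequality, there is $c_T\ge1$ such that, for all data,
$$\|x(t)\|^2+|\zeta(t)|^2\le c_T\big[\|x(p_n)\|^2+1+\mathcal D(p_n,t)\big],\qquad p_n\le t\le p_n+T. \tag{A7}$$
Set $\Lambda=c_T(2c_0e^{\sigma T}+1)$, and choose $T_w$ with $\Lambda e^{-\sigma T_w}\le1$. The controller is now fixed.

*Step 4: A bound for arbitrary disturbances.* We show by induction that $\|x(t_n)\|^2\le\Lambda\Theta(t_n)$. This holds at time zero. If it holds at $t_n$, then (A2) and (A3) give
$$\|x(t)\|^2\le c_0\big(\Lambda e^{-\sigma(t-t_n)}+1\big)\Theta(t),\qquad t_n\le t\le p_n.$$
In particular,
$$\|x(t)\|^2\le2c_0\Theta(t),\qquad t_n+T_w\le t\le p_n. \tag{A8}$$
Now (A7) gives the bound $\Lambda\Theta(t)$ throughout the program, which closes the induction. Therefore
$$\|x(t)\|^2+|\zeta(t)|^2\le c(1+D(t))\qquad\text{for all }t\ge0. \tag{A9}$$

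*Step 5: Recovery when $D$ is small.* Call the system *settled* if it is regulating and $\mathcal N\le\rho^2$. Choose $T_b$ with $c_1e^{-\sigma T_b}\rho_1^2\le\rho^2/2$, and put
$$T_2=T_w+T_a+1+T_b,\qquad T_1=2(T_w+T)+T_2.$$
Let $I$ be an interval on which $D\le\delta$. If $\delta\le\min(1,\rho^2/(2c_1))$ is small enough, the following three statements hold.

First, a system that is settled at a time in $I$ keeps regulating for the rest of $I$. Indeed, (A5) keeps the switching quantity at most $\varepsilon/2$.

Second, a program executed entirely within $I$ ends with the system settled. By (A8), it starts with $\|x\|\le R$. The disturbance energy during the program is at most $\delta e^{\sigma T}$. Theorem 1 and Lipschitz dependence on $d$ give $\|x\|\le\rho$ at its end, when $\xi$ and $\eta$ restart from zero.

Third, regulation throughout $[\tau,\tau+T_2]\subset I$ ends with the system settled. On $[\tau+T_w,\tau+T_w+T_a]$, inequality (A8) gives $\|x\|\le R$. The integral in (A6) is at most
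$$c(T_a+1)\varepsilon+c\delta e^{\sigma T_a}\le\varepsilon_a.$$
Step 2 and (A4) provide a time in this subinterval at which $\mathcal N\le\rho_1^2$. Then (A5) gives $\mathcal N(\tau+T_2)\le\rho^2$.

Any wait or program in progress at the start of $I$ gives way to regulation within $T_w+T$. It follows that, if $I$ has length at least $T_1$, the system becomes settled within time $T_1$ of its start.

*Step 6: Removing the constant from (A9).* Fix $t$. If $D(\tau)>\delta$ for some $\tau\in[\max(0,t-T_1),t]$, then $D(t)\ge\delta e^{-\sigma T_1}$ by (A2). In this case $1+D(t)\le cD(t)$.

Otherwise, let $\tau_0$ be the smallest time such that $D\le\delta$ on $[\tau_0,t]$. If $\tau_0=0$, the system is settled initially, and (A5) gives $\mathcal N(t)\le c_1D(t)$.

If $\tau_0>0$, then $D(\tau_0)=\delta$ and $\tau_0\le t-T_1$. By Step 5, the system is settled at some time in $[\tau_0,\tau_0+T_1]$ and regulates from then until $t$. Hence
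$$\mathcal N(t)\le c_1\big[\rho^2e^{\sigma T_1}e^{-\sigma(t-\tau_0)}+D(t)\big]\le cD(t),$$
because $\delta e^{-\sigma(t-\tau_0)}\le D(t)$.

In all cases, the formulas for the input in the three modes yield
$$\|x\|^2+|\zeta|^2\le cD,\qquad|u|^2\le c(D+y_*^2).$$
By (4) and (5),
$$\tfrac{d}{dt}\|x\|^2+\tfrac\alpha2\|x\|_V^2+|u|^2\le c\left(D+|d|^2\right). \tag{A10}$$
Since $\sigma\int_0^{t_f}D\,dt\le\|x(0)\|^2+\int_0^{t_f}|d|^2dt$, integration proves (6).

Integrating (A10) with the weight $e^{-2\sigma(t-\tau)}$ gives
$$\int_0^te^{-2\sigma(t-\tau)}\left(|y|^2+|u|^2\right)d\tau\le cD(t).$$
This bounds $|\xi|^2+|\eta|$ by $cD$ and completes the proof of (15).

*Small disturbances.* Let $x(0)=0$ and $\int_0^\infty|d|^2dt\le\delta$. Then the supervisor never switches. On each interval $[0,t_f]$, inequalities (3), (6) and (15) give $\|f(x)\|_{L^2(V')}\le c\|d\|_{L^2}^2$. Treating $f(x)$ as an additional input to the linear loop, we obtain
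$$\|(x,u)\|_{L^2}\le\gamma_{\rm lin}\|d\|_{L^2}+c\|d\|_{L^2}^2.$$
This proves the last assertion. □

## Appendix B

*Proof of Theorem 1 for a nondegenerate target:* We show that, for every large $M$, a bounded open-loop input steers the constant $M$ to within $\rho/2$ of $\bar U$. By continuous dependence, the same input then works after a sufficiently long damping stage. Let $\bar m$ be the mean of $\bar U$.

*Step 1: Creating a profile at large mean.* Let $Y$ range over a compact set of real mean-zero trigonometric polynomials of bounded degree. On $[0,1]$, the function $tY$ solves $Z_t=\mathcal AZ+f(Z)+g$ with
$$g=Y-t\mathcal AY-t^2f(Y).$$
Starting from $U(0)=M$, apply
$$u_*(t)=\sum_l\hat g_l(t)e^{-ilMt}/\hat b_l.$$
This finite sum is real, continuous in $Y$, and bounded independently of $M$.

The function $Z(z,t)=U(z+Mt,t)-M$ solves the same equation as $tY$, with an extra force $F$ whose coefficients are
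$$\hat F_k=\sum_{l\ne k}(\hat b_k/\hat b_l)\,\hat g_l(t)\,e^{i(k-l)Mt}.$$
Let $\Psi_t=\mathcal A\Psi+F$ with $\Psi(0)=0$. Integration by parts shows that each Fourier coefficient of $\Psi$ is $O(1/M)$. The energy estimate bounds the high-frequency tail of $\Psi$ by a constant times the corresponding tail of $b$ in $V'$. Hence $\Psi\to0$ in $C([0,1];H)$ as $M\to\infty$.

Applying (3) and Gronwall's inequality to $Z-\Psi-tY$ gives
$$\|U(\cdot+M,1)-M-Y\|\to0\quad\text{as }M\to\infty,\quad\text{uniformly in }Y. \tag{B1}$$

*Step 2: Hyperbolic coordinates.* On mean-zero functions, write the spectral projection of $\mathcal L$ for the eigenvalue $0$ as $h\mapsto\langle\psi,h\rangle\bar U_z$, with $\psi$ smooth. For $t\ge1$, define
$$h=U(\cdot+\theta,t)-(m-\bar m)-\bar U,\qquad\dot\theta=m-\bar m-\langle\psi,h\rangle,\qquad\theta(1)=M.$$
Then $h$ has mean zero. Since $\dot m=u_*$, we have $h_t=\tilde{\mathcal L}h+\tilde g$, where
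$$\tilde{\mathcal L}h=\mathcal Lh-\langle\psi,h\rangle\bar U_z,\qquad\tilde g=f(h)-\langle\psi,h\rangle h_z+u_*\big(b(\cdot+\theta)-1\big).$$
Thus $\|\tilde g\|_{V'}\le c(\|h\|^2+|u_*|)$, with $c$ independent of the mean.

The operator $\tilde{\mathcal L}$ has the eigenvalue $0$ replaced by $-1$, and so it has no imaginary spectrum. Split $h=h_++h_-$ into its unstable and stable parts. On the finite-dimensional unstable space $H_+$, choose an inner product, with norm $|\cdot|$, such that $(\tilde{\mathcal L}a,a)\ge\beta_0|a|^2$ for some $\beta_0>0$.

Let $r>0$ be small, and suppose that $|u_*|\le r^2$ and $\|h_-(1)\|\le r^2$. Apply Lemma 1 to $h_-$, after shifting the unstable block of $\tilde{\mathcal L}$ into the left half-plane. A continuity argument shows that, as long as $|h_+|\le3r$,
$$\|h_-\|\le cr^2\le r,\qquad\tfrac{d}{dt}|h_+|\ge\beta_0r/4\quad\text{whenever }|h_+|\ge r/2. \tag{B2}$$

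*Step 3: Selecting a trajectory.* We use Ważewski's retract argument. Let $\mathbb D=\{a\in H_+:|a|\le r\}$. For $a\in\mathbb D$, apply Step 1 with $Y$ equal to a Fourier truncation of $\bar U-\bar m+a$. Fix the degree of truncation high enough. By (B1), for all large $M$ and all $a\in\mathbb D$,
$$|h_+(1)-a|\le r^2,\qquad\|h_-(1)\|\le r^2,\qquad|m(1)-M|\le r.$$

For $t\ge1$, use the same input for every $a$. It equals $-r^2$ for a time $(M-\bar m-\rho/10)/r^2$, and zero afterwards.

Suppose that every one of these solutions reaches $|h_+|=2r$. By (B2), the first such time $T(a)$ is continuous in $a$. Then $a\mapsto h_+(T(a))/2$ maps $\mathbb D$ continuously into $\partial\mathbb D$. For $a\in\partial\mathbb D$, neither the segment from $a$ to $h_+(1)$ nor the subsequent trajectory meets zero. The restriction of this map to $\partial\mathbb D$ is therefore homotopic to the identity, which is impossible.

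Hence some $a$ gives $\|h(t)\|\le cr$ for all $t\ge1$. If $H_+=\{0\}$, this follows directly from (B2).

Once the input has ended, this solution has $|m-\bar m-\rho/10|\le r$. For small $r$, it follows that $\dot\theta\ge\rho/10-cr>0$, so $\theta\in2\pi\mathbb Z$ at some later time. At that time,
$$\|U-\bar U\|\le cr+\sqrt{2\pi}\,(\rho/10+r)\le\rho/2.$$
This completes the proof. □
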